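\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Solving Semidefinite Programs Locally on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semidefinite program couples all the vertices of a graph, whereas a local algorithm treats each vertex using only a bounded neighborhood. Fan and Montanari asked how well local algorithms solve the minimum bisection relaxation on the random graph $G(n,d/n)$. They proved that a fraction $2d^2/(2d^2+d-1)$ of the optimum can be reached.

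We show that for every $d$ the optimum per vertex converges, and that local algorithms sharing a constant number of random bits come arbitrarily close to it. The same holds for the max-cut relaxation, and for stochastic block models once any positive fraction of the labels is revealed. The main tool is the observation behind Christiano's algorithm for online local learning: $\log\det(I+\Sigma)$ bounds the information carried by a vector with second moments $\Sigma$. We use it to show that the cavity fields of a solution cannot tell how the edges of the graph are wired.
\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) are a standard way to look for structure in a large sparse graph. One might use them to:
\begin{itemize}
\item split the vertices into two halves with few crossing edges,
\item find a cut that contains many edges, or
\item decide whether the graph has hidden communities.
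\end{itemize}
On worst-case graphs these tasks need global information. On random graphs, simple local rules appear to do about as well as the SDP. Fan and Montanari \cite{FM} made this comparison precise, and showed that for minimum bisection a local rule achieves at least $8/9$ of the SDP value.

In Section~\ref{sec:defs} we describe their problem and state our results, which close the gap at every average degree.

\subsection{Local Algorithms for SDPs}\label{sec:defs}

\subsubsection{Random graphs}

Let $A$ be the adjacency matrix of a graph on $n$ vertices. Fix $s\in\{+1,-1\}$ and $\kappa\ge0$, and put
\[
M=sA-\frac{\kappa}{n}\one\one^T,\qquad
\SDP(M)=\max\{\ip MX: X\succeq0,\ X_{uu}=1\text{ for all }u\}.
\]
Give each vertex $u$ an independent uniform seed $z_u\in[0,1]$. A \emph{local algorithm} $F$ has a radius $R$ and a dimension $k$, neither depending on $n$, and works as follows.
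\begin{enumerate}
\item Each vertex $u$ sees the ball of radius $R$ around it, with its seeds, up to isomorphism.
\item It outputs a function $F_u\in\R^k$ of what it sees. We require $\E_z|F_u|^2=1$ for every ball.
\item The resulting feasible solution is $X^F_{uv}=\E_z\ip{F_u}{F_v}$.
\end{enumerate}
This is the model of \cite{FM}, except that they take $k=1$. Allowing larger $k$ amounts to letting a scalar algorithm share a random index $i\in[k]$ and output $\sqrt k\,(F_u)_i$. The index does not depend on the graph.

\begin{theorem}\label{thm:er}
Let $d>0$ and $G\sim G(n,d/n)$. Then $\SDP(M)/n$ converges in probability to a constant. For every $\epsilon>0$ there is a local algorithm $F$ such that, with probability $1-o(1)$,
\[
\ip M{X^F}\ge\SDP(M)-\epsilon n .
\]
\end{theorem}

\subsubsection{Planted partitions}

In a \emph{stochastic block model} the vertices receive independent labels $\sigma_u$ from a fixed distribution on a finite set. Each pair $uv$ then becomes an edge independently with probability $c(\sigma_u,\sigma_v)/n$, for a fixed symmetric function $c$. As in \cite{FM}, an algorithm with \emph{side information $t_0$} is shown each label independently with probability $t_0$. The SDP sees no labels.

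\begin{theorem}\label{thm:sbm}
In every stochastic block model $\SDP(M)/n$ converges in probability to a constant. For all $\epsilon,t_0>0$ there is a local algorithm $F$ with side information $t_0$ such that $\ip M{X^F}\ge\SDP(M)-\epsilon n$ with probability $1-o(1)$.
\end{theorem}

\subsection{Examples}

\subsubsection{Minimum bisection}

The case $s=1$, $\kappa=d$ is the relaxation studied in \cite{MS,JMR,FM}. For $d>1$, Fan and Montanari proved
\begin{equation}\label{eq:fm}
2\sqrt d\Big(1-\frac1{d+1}\Big)-o(1)\le\frac{\SDP(M)}n\le2\sqrt d\Big(1-\frac1{2d}\Big)+o(1),
\end{equation}
where the lower bound comes from a local algorithm. Theorem~\ref{thm:er} raises the resulting approximation ratio to $1-\epsilon$. To our knowledge, the convergence of $\SDP(M)/n$ for general $d$ was also open.

\subsubsection{Max-cut}

For $s=-1$, $\kappa=0$, the quantity $|E|/2+\SDP(M)/4$ is the Goemans--Williamson relaxation \cite{GW}. Its value per vertex on $G(n,d/n)$ therefore has a limit, and local algorithms approach that limit.

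\subsection{Motivation}

If a diagonal matrix $D$ satisfies $D\succeq M$, then $\SDP(M)\le\Tr D$. On a random regular graph a multiple of the identity is asymptotically optimal. On $G(n,d/n)$ the entry $D_u$ should depend on a large neighborhood of $u$, and no formula for it is known. Duality on the limiting tree supplies a candidate whose trace matches the best local algorithm. The difficulty is to show that this unknown candidate remains valid on the finite graph.

We borrow the approach of Christiano \cite{Chr}. He realizes an SDP solution as the covariance of a Gaussian vector, measures its entropy by a log determinant, and uses Pinsker's inequality to control its pairwise statistics. His regret bound implies that SDP solutions have correlation $O(\sqrt{nm})$ with $m$ random signs attached to pairs of coordinates. The factor $n$ is the upper bound on the log determinant.

Our signs record how $m$ pairs of edges are wired. We can only afford $m=\gamma n$ with $\gamma$ small, so the bound $\sqrt{nm}$ says nothing. However, after a linear change of variables to \emph{cavity fields}, any vector that threatens the certificate is close to one whose log determinant is $o(n)$. It follows that the two fields on an edge are uncorrelated. A variance recursion then forces the vector to vanish.

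\subsection{Tree limits}

We work with simple graphs of maximum degree $\Delta$ whose vertices carry marks from a fixed finite set. Local algorithms may read the marks. A sequence $G_n$ of such random graphs on $[n]$ is \emph{admissible} if it has two properties.
\begin{itemize}
\item[(A1)] There is a random rooted marked tree $(T,o)$ such that, for every $R$, the empirical distribution of the radius-$R$ balls of $G_n$ converges in probability to the law of the radius-$R$ ball around $o$.
\item[(A2)] The probability of a marked graph is unchanged by a \emph{switching}. This replaces edges $uv,u'v'$ by non-edges $uv',u'v$, where $u,u'$ have equal marks and so do $v,v'$.
\end{itemize}
The limit in (A1) is unimodular \cite{AL}: $\E\sum_v\varphi(T,o,v)=\E\sum_v\varphi(T,v,o)$ for all nonnegative isomorphism-invariant $\varphi$. This remains true with seeds attached. For a function $F$ of the rooted, seeded tree, write $F_v$ for its value with root $v$. Then $(AF)_o=\sum_{v\sim o}F_v$ defines a self-adjoint operator of norm at most $\Delta$ on square-integrable functions. Put
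\[
Q(F)=s\,\E\ip{F_o}{(AF)_o}-\kappa\,|\E F_o|^2,\qquad
V(T)=\sup\{Q(F):F\text{ a local algorithm}\}.
\]
Given the graph, outputs at distance more than $2R$ are independent. So (A1) alone gives
\begin{equation}\label{eq:value}
\ip M{X^F}/n\to Q(F)\quad\text{in probability.}
\end{equation}
We prove the following general statement. Theorems~\ref{thm:er} and~\ref{thm:sbm} are deduced in the appendix by truncating degrees.

\begin{theorem}\label{thm:main}
For every admissible sequence, $\SDP(M)/n\to V(T)$ in probability.
\end{theorem}

\subsection{Related work}

Montanari and Sen \cite{MS} showed that the bisection SDP has value $2\sqrt d+o(\sqrt d)$ per vertex as $d\to\infty$. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} studied fixed $d$ by the nonrigorous cavity method. The closest work is \cite{FM}. Besides \eqref{eq:fm}, it gives a local algorithm based on harmonic measure that agrees well with experiments, and bounds for the planted model with side information.

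Exact results were known for models with much more symmetry. For random regular graphs, Friedman's theorem \cite{Fri} matches the Gaussian wave construction \cite{CGHV,MS}. Musipatla, O'Donnell, Schramm and Wu \cite{MOSW} determined the SDP value for models built from random lifts, using duality on the infinite graph and the theorem of Bordenave and Collins \cite{BC}. We use duality in the same spirit. The graph $G(n,d/n)$ is not a lift of a fixed graph, and Proposition~\ref{prop:nonlocal} takes the place of the spectral theorem.

Several of our ingredients appear elsewhere. Backhausz and Szegedy \cite{BS} studied approximate eigenvectors of random regular graphs through entropy. Bauerschmidt, Huang and Yau \cite{BHY} combined switchings with the resolvent recursion on trees. Bounding a selection bias by mutual information is the method of Russo and Zou \cite{RZ}. Section~\ref{sec:side} adapts the pinning argument of Montanari \cite{Mon}.

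\section{Our proof}

The depth-$R$ \emph{type} of a vertex is the marked tree of its non-backtracking walks of length at most $R$. The type of a directed edge $u\to v$ is a pair of such trees: the walks from $u$ that do not start towards $v$, and the walks from $v$ that do not start towards $u$. A \emph{local function} of vertices or directed edges is a real function of the type at some fixed depth. It takes finitely many values and is defined on both $T$ and $G_n$. We view local functions of vertices as vectors or as diagonal matrices. Throughout, $|\cdot|$ is the Euclidean norm.

A property of bounded neighborhoods that holds almost surely on $T$ fails at $o(n)$ vertices of $G_n$ in expectation. If $\E\sum_ux_u^4=O(n)$, then by Cauchy--Schwarz these vertices contribute $o(n)$ to $\E|x|^2$, and so does any event of probability $o(1)$. We will discard such vertices and events freely.

\subsection{Duality}

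The following certificate comes from the minimax theorem (the proof is in the appendix).

\begin{lemma}\label{lem:dual}
Let $T$ be a unimodular marked tree of bounded degree and let $\epsilon>0$. There is a local function $D$ such that:
\begin{enumerate}
\item[(i)] $\E D_o\le V(T)+\epsilon$;
\item[(ii)] $D-sA\succeq0$ on $\ell^2(T)$ almost surely;
\item[(iii)] $Q(f)\le\E[D_o|f_o|^2]+\epsilon(\E|f_o|^4)^{1/2}$ for every bounded vector-valued function $f$ of $(T,o)$.
\end{enumerate}
\end{lemma}

Part (iii) handles vectors that are local functions. We need a bound for the remaining directions.

\begin{definition}
A sequence of random vectors $x\in\R^n$, coupled arbitrarily with $G_n$, is \emph{nonlocal} if $\E\sum_ux_u^4=O(n)$ and $\E\ip xf^2=o(n^2)$ for every local function $f$. We allow $n$ to range over a subsequence.
\end{definition}

\begin{proposition}\label{prop:nonlocal}
Let $G_n$ be admissible and let $D$ be a local function such that $H=D-sA\succeq0$ on $\ell^2(T)$ almost surely. Then on $G_n$ every nonlocal $x$ satisfies $\E\ip x{Hx}\ge-o(n)$.
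\end{proposition}

We first check that these two statements suffice.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variable $\SDP(M)/n$ is bounded, and by \eqref{eq:value} it exceeds $V(T)-\epsilon$ with probability $1-o(1)$. So it is enough to show that $\limsup\E\,\SDP(M)/n\le V(T)$.

Given $G_n$, let $x$ be a centered Gaussian vector whose covariance is an optimal solution. Then $\E\sum_u x_u^4=3n$. With $D$ from Lemma~\ref{lem:dual},
\begin{equation}\label{eq:gap}
\E\,\SDP(M)=\E\,\Tr D-\E\ip x{(D-M)x},\qquad \E\,\Tr D\le(V(T)+\epsilon)n+o(n).
\end{equation}
Let $P_R$ average a vector over each depth-$R$ type. These are increasing orthogonal projections, and they contract $\ell^4$. Pass to a subsequence that attains the $\limsup$ and along which $a_R=\lim\E|P_Rx|^2/n$ exists for every $R$. Let $a=\sup_R a_R\le1$. Choose $R_n\to\infty$ so slowly that $\E|P_{R_n}x|^2/n\to a$. Then $x'=x-P_{R_n}x$ is nonlocal.

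Fix $R$ at least the depth of $D$. The vector $(D-M)P_Rx$ lies in the range of $P_{R+1}$, so it is orthogonal to $x'$ for large $n$. Also $\E|x-P_Rx-x'|^2/n\to a-a_R$. Therefore
\[
\E\ip x{(D-M)x}\ge\E\ip{P_Rx}{(D-M)P_Rx}+\E\ip{x'}{(D-M)x'}-O(\sqrt{a-a_R})\,n-o(n),
\]
with a constant independent of $R$. Since $\kappa\ge0$, the second term is at least $-o(n)$ by Proposition~\ref{prop:nonlocal}.

For the first term, let $f(\tau)$ be the value of $P_Rx$ on type $\tau$, reset to zero if $\tau$ has probability zero in $T$. We may assume that all depth-$(R+1)$ type frequencies are within $o(1)$ of their limits. Write $\E_T$ for expectation over $T$ with $f$ fixed. Then
\[
\tfrac1n\ip f{(D-M)f}=\E_T[D_of_o^2]-Q(f)+o(\max f^2),\qquad
\E_Tf_o^4\le\tfrac{1+o(1)}n\textstyle\sum_ux_u^4 .
\]
Moreover $\max f^2\le C_R(\E_Tf_o^4)^{1/2}$. By (iii), the first term is at least $-\sqrt3\,\epsilon n-o(n)$. Substitute into \eqref{eq:gap}, and let $R\to\infty$ and then $\epsilon\to0$.
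\end{proof}

\subsection{Cavity fields}\label{sec:cavity}

We first study the case of a spectral gap. Until the proof of Proposition~\ref{prop:nonlocal}, assume that $D$ is local and $H=D-sA\succeq\eta I$ on $\ell^2(T)$ almost surely, with $\eta>0$. Let $K=\max|D|+\Delta$. This bounds the norm of $H$ on every graph, even after some off-diagonal entries are set to zero.

On a tree, let $H_{u\to v}$ be the principal submatrix of $H$ on the component of $u$ after the edge $uv$ is removed. Put $g_{u\to v}=H_{u\to v}^{-1}(u,u)$. Sums over $w$ below run over the neighbors of $u$. The following facts are standard (see the appendix).

\begin{lemma}\label{lem:tree}
If $\eta I\preceq H\preceq KI$ on a tree, then $1/K\le g_{u\to v}\le1/\eta$ and
\[
\frac1{g_{u\to v}}=D_u-\sum_{w\ne v}g_{w\to u},\qquad D_u-\sum_wg_{w\to u}\ge\eta .
\]
There is an $\ell=\ell(\eta,K)$ such that, for every $u_0$, the sum of $\prod_{i<\ell}g_{u_i\to u_{i+1}}^2$ over all paths $u_0,\dots,u_\ell$ is at most $1/4$.
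\end{lemma}

Let $\theta>0$ be small in terms of $\eta,K,\Delta$. Choose a polynomial $p$ with $|p(\lambda)-1/\lambda|\le\theta$ on $[\eta/2,K]$. Then $\hat g_{u\to v}=p(H_{u\to v})(u,u)$ is a local function, and $|\hat g-g|\le\theta$ on $T$. The \emph{cavity fields} of a vector $x$ on $G_n$ are
\[
y_{u\to v}=x_u-s\,\hat g_{u\to v}\,x_v .
\]
Informally, $y_{u\to v}$ is the part of $x_u$ that is not a response to $x_v$.

In Lemmas~\ref{lem:decor} and~\ref{lem:coercive}, the constant in $O(\theta)$ depends only on $\eta,K,\Delta$. Constants called $C$ may depend on anything except $x$ and $n$. The $o(n)$ terms may depend on the sequence $x$.

\subsection{The log-determinant bound}

The next lemma is the form of Christiano's argument that we need.

\begin{lemma}\label{lem:logdet}
Let $b\in\{\pm1\}^m$ be uniform and independent of a discrete random variable $\C$. Let $U\subseteq\R^{2m}$ be a subspace determined by $\C$, with $\E\dim U=o(m)$. Let $\xi=(\xi_j,\xi'_j)_{j\le m}$ be a random vector, coupled arbitrarily with $(b,\C)$, such that $\E\sum_j(\xi_j^4+\xi_j'^4)=O(m)$. Then
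\[
\Big|\E\sum_jb_j\xi_j\xi'_j\Big|\le\tfrac32\sqrt{\E|\xi|^2\cdot\E\,\dist(\xi,U)^2}+o(m).
\]
\end{lemma}

\begin{proof}
Let $P$ project onto $U$, and let $\zeta$ be $P\xi$ plus an independent standard Gaussian vector in $U$. Put $\Sigma=\E[P\xi\xi^TP\mid\C]$. The Gaussian has the largest differential entropy among distributions with given second moments \cite{CT}. Hence the mutual information satisfies
\[
I(b;\zeta\mid\C)\le I(\xi;\zeta\mid\C)\le\tfrac12\E\log\det(I+\Sigma).
\]
Since $\log(1+\lambda)\le\sqrt\lambda$, we have $\log\det(I+\Sigma)\le\sqrt{\dim U\cdot\Tr\Sigma}$, whose expectation is $o(m)$. By Pinsker's inequality and the independence of the $b_j$,
\[
\sum_j\E\big(\E[b_j\mid\zeta,\C]\big)^2\le2\sum_jI(b_j;\zeta\mid\C)\le\E\log\det(I+\Sigma)=o(m).
\]
Let $\bar\zeta$ be $\zeta$ with every coordinate clipped to $[-L,L]$. The last display and Cauchy--Schwarz give $|\E\sum_jb_j\bar\zeta_j\bar\zeta'_j|\le L^2o(m)$.

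Clipping is a contraction, and clipping $\xi$ moves it by $O(m/L^2)$ in mean square. So $\rho=(\E|\xi-\bar\zeta|^2)^{1/2}$ satisfies
\[
\rho\le\sqrt{\E\,\dist(\xi,U)^2}+o(\sqrt m)+O(\sqrt m/L).
\]
Replacing $\bar\zeta$ by $\xi$ changes the expected sum by at most $\rho\sqrt{\E|\xi|^2}+\rho^2/2$. Now use $\dist(\xi,U)\le|\xi|$ and let $L\to\infty$ slowly.
\end{proof}

We apply it to show that opposite cavity fields are nearly uncorrelated.

\begin{lemma}\label{lem:decor}
Let $R$ exceed $\deg p$ plus the depth of $D$. Let $\tau$ be a depth-$R$ edge type that occurs in $T$ with positive probability, and let $E_\tau$ be the set of directed edges of type $\tau$ in $G_n$. Every nonlocal $x$ satisfies
\[
\Big|\E\sum_{u\to v\in E_\tau}y_{u\to v}\,y_{v\to u}\Big|
\le O(\theta)\,\E\sum_{u\to v\in E_\tau}(x_u^2+x_v^2)+C\,\E|Hx|^2+o(n).
\]
\end{lemma}

\begin{proof}
Let $N=|E_\tau|$. By (A1), $N/n$ tends in probability to some $\nu>0$. We condition on an event $|N/n-\nu|\le\epsilon_n$ of probability $1-o(1)$, with $\epsilon_n\to0$. Write $\mathrm{av}$ for the average over $E_\tau$, and put $\beta=\E\,\mathrm{av}(x_u^2+x_v^2)$.

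\medskip\noindent\emph{Sampling.}
Let $m=\lfloor\gamma n\rfloor$, with $\gamma>0$ chosen below. For $j\le m$, draw edges $u_j\to v_j$ and $u'_j\to v'_j$ independently and uniformly from $E_\tau$. Put
\[
Z_j=(y_{u_j\to v_j}-y_{u'_j\to v'_j})(y_{v_j\to u_j}-y_{v'_j\to u'_j}).
\]
Given $G_n$ and $x$, the mean of $Z_j$ is $2\,\mathrm{av}(y_{u\to v}y_{v\to u})-2\,\mathrm{av}(y_{u\to v})\,\mathrm{av}(y_{v\to u})$. Each of the last two averages equals $\ip xf/N$ for a local function $f$. Since $x$ is nonlocal,
\begin{equation}\label{eq:Z}
\E Z_j=2\,\E\,\mathrm{av}(y_{u\to v}y_{v\to u})+o(1).
\end{equation}

Let $G^\circ$ be $G_n$ with all drawn edges removed, and list the $4m$ endpoints with repetition. Call $j$ \emph{clean} if, for each of its four endpoints, the radius-$R$ ball around it in $G^\circ$ is a tree containing no other entry of the list.

With probability $1-o(1)$, the two edges of pair $j$ are more than $R$ apart in $G_n$ and their radius-$R$ neighborhoods are trees. In that case $j$ is clean unless another drawn edge comes within distance $R$. Given $G_n$, $x$ and pair $j$, this has probability at most $C_Rm/N$. Choose $\gamma$ so that this is at most $\theta$. As $\E Z_j^2$ is bounded,
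\begin{equation}\label{eq:unclean}
\E\sum_{j\text{ not clean}}|Z_j|\le O(\theta)m\beta+o(m).
\end{equation}

\medskip\noindent\emph{Switching.}
For a clean $j$, replace the two edges by $u_j\to v'_j$ and $u'_j\to v_j$. This is a switching in the sense of (A2). Each of the four endpoints exchanges a neighbor for another with the same depth-$R$ tree behind it. By induction on depth, all types of depth at most $R$ are preserved, and the new edges have type $\tau$. So the switching preserves $N$, the diagonal $D$, the graph $G^\circ$ and the set of clean indices.

Draw independent uniform signs $b_j$. Let $(\tilde v_j,\tilde v'_j)$ be $(v'_j,v_j)$ if $j$ is clean and $b_j=-1$, and $(v_j,v'_j)$ otherwise. Let $\C$ consist of the marked graph $G^\circ$ and the list $(u_j,u'_j,\tilde v_j,\tilde v'_j)_{j\le m}$. The pair $(\C,b)$ determines the graph and the drawn edges. Its probability is $N^{-2m}2^{-m}$ times the probability of that graph. Changing $b$ with $\C$ fixed only switches clean pairs, which preserves this probability. Hence $b$ is independent of $\C$, and $\C$ determines $D$.

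\medskip\noindent\emph{A small subspace.}
Let $A_0$ be the adjacency matrix of the set of drawn edges. The matrix $H^\circ=H+sA_0$ is determined by $\C$. With $q(\lambda)=1-\lambda p(\lambda)$ we have
\[
x=h+s\,p(H^\circ)A_0x,\qquad\text{where } h=q(H^\circ)x+p(H^\circ)Hx .
\]
Let $u$ be any endpoint of a clean pair, and let $uv$ be its drawn edge. The vector $A_0x$ is supported on the list, and no other entry is within distance $\deg p$ of $u$ in $G^\circ$. So
\[
(p(H^\circ)A_0x)_u=p(H^\circ)(u,u)\,x_v=\hat g_{u\to v}x_v,\qquad\text{that is,}\quad y_{u\to v}=h_u .
\]
Put $\xi_j=h_{u_j}-h_{u'_j}$ and $\xi'_j=h_{\tilde v_j}-h_{\tilde v'_j}$ for clean $j$, and $\xi_j=\xi'_j=0$ otherwise. Then $Z_j=b_j\xi_j\xi'_j$ for clean $j$. Also $\xi=Jh$ for a linear map $J$ of norm at most $\sqrt2$ determined by $\C$. The coordinates of $\xi$ are differences of cavity fields on drawn edges. Hence $\E|\xi|^2=O(m\beta)$, with a constant depending only on $\eta$, and $\xi$ meets the fourth moment condition of Lemma~\ref{lem:logdet}.

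Let $W$ be spanned by the eigenvectors of $H^\circ$ with eigenvalue below $\eta/2$, and let $U=JW$. We claim that $\E\dim W=o(n)$. On a tree, deleting edges replaces $H$ by a direct sum of principal submatrices, which preserves $\eta I\preceq H\preceq KI$. So for fixed $i$, all but $o(n)$ diagonal entries of $(KI-H^\circ)^i$ are at most $(K-\eta)^i$, in expectation. The others are at most $(2K)^i$. Since $KI-H^\circ\succeq0$,
\[
(K-\eta/2)^i\,\E\dim W\le\E\,\Tr(KI-H^\circ)^i\le(K-\eta)^in+o(n).
\]
Letting $i\to\infty$ proves the claim.

On $[\eta/2,K]$ we have $|q(\lambda)|\le\theta\lambda$. Therefore
\[
\dist(h,W)\le\theta|H^\circ x|+C|Hx|\le\theta|A_0x|+(C+\theta)|Hx| .
\]
The drawn edges are uniform in $E_\tau$, so $\E|A_0x|^2\le2\Delta m\beta$. Thus
\[
\E\,\dist(\xi,U)^2\le8\Delta\theta^2m\beta+C\,\E|Hx|^2 .
\]
Lemma~\ref{lem:logdet} and the AM--GM inequality now give
\[
\Big|\E\sum_{j\text{ clean}}Z_j\Big|\le O(\theta)m\beta+C\,\E|Hx|^2+o(m).
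\]
Combine this with \eqref{eq:Z} and \eqref{eq:unclean}, and multiply by $\nu n/(2m)$.
\end{proof}

Uncorrelated fields obey a contracting recursion, which gives the following.

\begin{lemma}\label{lem:coercive}
There is a constant $C$ such that every nonlocal $x$ has $\E|x|^2\le C\,\E|Hx|^2+o(n)$.
\end{lemma}

\begin{proof}
In this proof all $O(\cdot)$ constants depend only on $\eta,K,\Delta$. Discard the vertices whose neighborhood, to a large fixed radius, does not occur in $T$. At the others, $\hat g$ satisfies the relations of Lemma~\ref{lem:tree} up to $O(\theta)$. Put $S_u=\sum_wy_{w\to u}$ and $\bar x_u=|x_u|+\sum_w|x_w|$. Substituting $x_w=y_{w\to u}+s\hat g_{w\to u}x_u$ in $(Hx)_u=D_ux_u-s\sum_wx_w$ gives
\begin{align}
\Big(D_u-\sum_w\hat g_{w\to u}\Big)x_u&=sS_u+(Hx)_u,\label{eq:x}\\
y_{u\to v}&=s\,\hat g_{u\to v}(S_u-y_{v\to u})+O\big(\theta|x_u|+|(Hx)_u|\big).\label{eq:y}
\end{align}
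With $c_w=y_{w\to u}(S_u-y_{w\to u})$ we have the identity
\[
(S_u-y_{v\to u})^2=\sum_{w\ne v}y_{w\to u}^2+\sum_{w\ne v}c_w-c_v .
\]
Let $r_u=\theta\bar x_u^2+(Hx)_u^2/\theta$. By \eqref{eq:y}, $c_w=s\,y_{w\to u}y_{u\to w}/\hat g_{u\to w}+O(r_u)$. Define
\[
Y_{u\to v}=y_{u\to v}^2,\qquad(BY)_{u\to v}=\hat g_{u\to v}^2\sum_{w\ne v}Y_{w\to u}.
\]
Squaring \eqref{eq:y} shows that, up to $O(r_u)$, the entry $(Y-BY)_{u\to v}$ is a linear combination of the products $y_{w\to u}y_{u\to w}$. Its coefficients are local and of size $O(1)$.

Take $\ell$ from Lemma~\ref{lem:tree} and let $\omega=\sum_{i<\ell}(B^T)^i\one$. This is a local function of size $O(1)$. Each entry of $(B^T)^\ell\one$ is a sum of products of $\hat g^2$ along paths of length $\ell$ from one vertex, so it is at most $1/4+O(\theta)\le1/2$. Thus $(I-B^T)\omega=\one-(B^T)^\ell\one\ge1/2$ entrywise, and
\[
\tfrac12\E|y|^2\le\E\ip\omega{Y-BY}+o(n)
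\le\E\sum_{u\to v}\chi_{u\to v}\,y_{u\to v}y_{v\to u}+O(1)\,\E\sum_ur_u+o(n)
\]
for a local function $\chi$ of size $O(1)$. Choose $R$ so large that $\chi$ is constant on each depth-$R$ type, and apply Lemma~\ref{lem:decor} to each type. Summing gives
\[
\E|y|^2\le O(\theta)\,\E|x|^2+C\,\E|Hx|^2+o(n).
\]
The coefficient of $x_u$ in \eqref{eq:x} is at least $\eta/2$, so $\E|x|^2\le O(\E|y|^2+\E|Hx|^2)+o(n)$. For small enough $\theta$, the term $O(\theta)\E|x|^2$ is absorbed on the left.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlocal}]
Define measures on $[-K,K]$ by $\int\varphi\,d\mu_n=\E\ip x{\varphi(H)x}/n$. They have bounded mass. It suffices to show that every weak subsequential limit $\mu$ is supported on $[0,K]$.

For a polynomial $\varphi$, the vector $\varphi(H)x$ is again nonlocal. Indeed, $\varphi(H)$ is symmetric, has bounded absolute row sums, and maps local functions to local functions. Fix $\eta>0$ and apply Lemma~\ref{lem:coercive} to this vector and the matrix $H+\eta I$. We get
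\[
\int\varphi^2\,d\mu\le C\int(\lambda+\eta)^2\varphi(\lambda)^2\,d\mu(\lambda),
\]
with $C$ independent of $\varphi$. The inequality extends to continuous $\varphi$. Taking $\varphi$ supported where $C(\lambda+\eta)^2\le1/2$ shows that $-\eta$ is outside the support of $\mu$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Side information}\label{sec:side}

In a block model, Theorem~\ref{thm:main} yields an algorithm that reads every label. It remains to show that a few labels are as good. Let $T_t$ be $T$ with each mark kept independently with probability $t$ and erased otherwise.

\begin{lemma}\label{lem:side}
For all $\epsilon>0$ and $t_0\in(0,1]$ there is a $t\in(0,t_0)$ with $V(T_t)\ge V(T)-3\epsilon$.
\end{lemma}

\begin{proof}
Take a local algorithm $F$ on $T$, of radius $R$, with $Q(F)\ge V(T)-\epsilon$. Let $f=\E_zF$, so $|f|\le1$. Name the vertices by ordering children uniformly at random. Given the unmarked tree and a vertex set $S$, define
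\[
\Phi(S)=\E\big|\E[f_o\mid\text{the marks on }S]\big|^2\in[0,1].
\]
This increases with $S$. Let $S_t$ be the set of kept marks. Then $\phi(t)=\E\Phi(S_t)$ is monotone, so it has a finite derivative at some $t\in(0,t_0)$. Fix this $t$. Adding each vertex to $S_t$ independently with probability $h$ gives a set of density at most $t+h$. Consider the event that exactly one vertex is added in a fixed ball, let $h\to0$, and then let the ball grow. This shows that
\begin{equation}\label{eq:pin}
\E\sum_w\big(\Phi(S_t\cup\{w\})-\Phi(S_t)\big)\le\phi'(t)<\infty .
\end{equation}

Put $\bar F_o=\E[F_o\mid T_t]$, $F'=F-\bar F$, and $\Gamma_v=\E[\ip{F'_o}{F_v}\mid T_t]$. We claim that $\E\sum_v\Gamma_v^2<\infty$. Always $|\Gamma_v|\le1$. Let $v$ be at distance more than $2R$ from $o$, and let $B_v$ be its radius-$R$ ball. Then $\Gamma_v=\E[\ip{f_o-\bar F_o}{f_v}\mid T_t]$, and $f_v$ is determined by the marks on $B_v$. Conditionally on the unmarked tree, Cauchy--Schwarz gives
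\[
\E\Gamma_v^2\le\E\big[\Phi(S_t\cup B_v)-\Phi(S_t)\big]
\le t^{-|B_v|}\sum_{w\in B_v}\E\big[\Phi(S_t\cup\{w\})-\Phi(S_t)\big].
\]
For the second inequality, add the vertices of $B_v$ one at a time, and use that $S_t\cup B'$ has the law of $S_t$ conditioned to contain $B'$. The balls have bounded size and bounded overlap, so \eqref{eq:pin} proves the claim.

Now take $D$ from Lemma~\ref{lem:dual} applied to $T_t$, and let $H=D-sA$. The functions of $(T_t,o)$ form an $H$-invariant subspace that contains the constants, and $F'$ is orthogonal to it. Hence
\[
Q(F)-\E D_o=\big(Q(\bar F)-\E[D_o|\bar F_o|^2]\big)-\E\ip{F'_o}{(HF')_o}.
\]
The bracket is at most $\epsilon$ by (iii). For $\theta>0$, choose a polynomial $\varphi$ such that $\psi(\lambda)=\lambda-\varphi(\lambda)^2$ satisfies $|\psi|\le\theta$ on $[0,\max|D|+\Delta]$. By (ii), the row $\psi(H)(o,\cdot)$ has Euclidean norm at most $\theta$. So
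\[
\E\ip{F'_o}{(HF')_o}=\E|(\varphi(H)F')_o|^2+\E\sum_v\psi(H)(o,v)\,\Gamma_v
\ge-\theta\Big(\E\sum_v\Gamma_v^2\Big)^{1/2}.
\]
Letting $\theta\to0$ gives $Q(F)\le\E D_o+\epsilon\le V(T_t)+2\epsilon$.
\end{proof}

\section{Conclusion}

\subsection{Further work}

\subsubsection{Scalar outputs}

We have not shown that $k=1$ suffices. The centered parts of the coordinates of $F$ can be merged into one scalar, by running them on independent seeds and adding the results. Only the mean $\E_zF$ may need several dimensions. We do not know whether it does for $G(n,d/n)$.

\subsubsection{Rates}

The proof gives no bound on the radius or dimension in terms of $\epsilon$, and it describes the limit only as a supremum. An effective form of Lemma~\ref{lem:dual} would be a first step towards computing it.

\subsubsection{Stronger relaxations}

Our argument uses a single matrix indexed by vertices. Higher levels of the sum-of-squares hierarchy use matrices indexed by sets of vertices, where one edge affects many entries. We do not know whether their values are also determined by the limiting tree.

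\subsection{Discussion}

On sparse random graphs, the bisection and max-cut relaxations achieve nothing beyond what a local rule with a shared seed achieves. The proof never constructs the optimal rule or the optimal certificate explicitly, and it does not count long walks. Beyond local convergence, it uses the randomness of the graph once, to produce independent signs that a vector with small log determinant cannot predict.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
\emph{A measurable certificate.}
Let $F$ be any square-integrable vector-valued function of a bounded ball and its seeds. Put $\rho=\E_z|F_o|^2$ and $e=\E(\rho-1)_+$. Let $F^1=F/\sqrt{\max(\rho,1)}$. Append to $F^1$ a coordinate equal to $\sqrt{(1-\rho)_+}$ times a uniform sign read from $z_o$. The result is a local algorithm, and the new coordinate contributes nothing to $Q$. So $Q(F^1)\le V(T)$.

We have $\E|F^1_o|^2\le1$ and $\E|F_o-F^1_o|^2=\E(\sqrt\rho-1)_+^2\le e$. The form $Q$ has norm at most $c=\Delta+\kappa$. With $\Lambda=c+c^2/\epsilon$,
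\[
Q(F)\le V(T)+c(2\sqrt e+e)\le V(T)+\epsilon+\Lambda e .
\]
Equivalently, the minimum of $Q(F)-\E[D^0_o(\rho-1)]$ over measurable functions $0\le D^0\le\Lambda$ of $(T,o)$ is at most $V(T)+\epsilon$.

The pairs $(\rho,Q(F))$ form a convex cone, because concatenating two functions adds their pairs. The functions $D^0$ form a weak-$*$ compact convex set. The objective is continuous and affine in each argument. By the minimax theorem \cite{Sion}, a single $D^0$ works for all $F$. Taking $F=0$, and then scaling $F$, gives
\begin{equation}\label{eq:D0}
\E D^0_o\le V(T)+\epsilon,\qquad Q(F)\le\E[D^0_o|F_o|^2].
\end{equation}
By density, the second inequality holds for all square-integrable $F$.

\medskip\noindent\emph{Positivity on the tree.}
Let $H^0=D^0-sA$ and fix $R$. Let $\Pi_w$ project onto the negative eigenspace of the principal submatrix of $H^0$ on the radius-$R$ ball around $w$. From the seeds, obtain independent standard Gaussians $\zeta_u$ and independent signs $b_w$. Let $F=\sum_wb_w\Pi_w\zeta$. Given $T$, this has mean zero and covariance $\sum_w\Pi_w$. By \eqref{eq:D0} and unimodularity,
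\[
0\le\E[F_o(H^0F)_o]=\E\sum_w(H^0\Pi_w)(o,o)=\E\,\Tr(H^0\Pi_o).
\]
So $\Pi_o=0$ almost surely. As $R$ was arbitrary, $H^0\succeq0$ almost surely.

\medskip\noindent\emph{Making it local.}
Let $g$ be as in Lemma~\ref{lem:tree} for $H^0+\epsilon I$. Let $g'$ and $D'$ be the conditional expectations of $g$ and $D^0+\epsilon$ given types of a large depth. For $g'$ we use the measure $\E\sum_{v\sim o}$ on directed edges, which is invariant under reversal. Define the local function
\[
D_u=\max\Big\{D'_u,\ \sum_wg'_{w\to u},\ \max_{v\sim u}\Big(\frac1{g'_{u\to v}}+\sum_{w\ne v}g'_{w\to u}\Big)\Big\}.
\]
With $g$ and $D^0+\epsilon$ in place of $g'$ and $D'$, the right side equals $D^0_u+\epsilon$ by Lemma~\ref{lem:tree}. Both $g$ and $g'$ are bounded away from zero. So by martingale convergence, $\E(D_o-D^0_o-\epsilon)^2\le\epsilon^2$ once the depth is large. With \eqref{eq:D0} and Cauchy--Schwarz, this gives (iii), and it gives (i) with $3\epsilon$ in place of $\epsilon$.

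For (ii), let $x$ be finitely supported. Sum the inequality $2|x_wx_u|\le x_w^2/g'_{w\to u}+g'_{w\to u}x_u^2$ over all $w\ne o$, where $u$ is the parent of $w$. The total coefficient of each $x_u^2$ is at most $D_u$, so $|\ip x{Ax}|\le\ip x{Dx}$. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Principal submatrices of $H$ have spectrum in $[\eta,K]$, which bounds $g$. The Schur complement formula at $u$ gives the recursion, and also $D_u-\sum_wg_{w\to u}=1/H^{-1}(u,u)\ge\eta$.

For a path $u_0,\dots,u_\ell$, let $x$ be the column of $H^{-1}$ at $u_\ell$. Restricting the equation for $x$ to the side of $u_i\to u_{i+1}$ that contains $u_i$ gives $x_{u_i}=s\,g_{u_i\to u_{i+1}}x_{u_{i+1}}$. Since $x_{u_\ell}\ge1/K$, we get $\prod_{i<\ell}g_{u_i\to u_{i+1}}\le K|H^{-1}(u_0,u_\ell)|$.

In the series $H^{-1}=K^{-1}\sum_i(I-H/K)^i$, the terms with $i<\ell$ vanish at distance $\ell$. The remaining terms have total norm at most $(1-\eta/K)^\ell/\eta$. So the sum over paths is at most $(K/\eta)^2(1-\eta/K)^{2\ell}$, which is at most $1/4$ for large $\ell$.
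\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:er} and~\ref{thm:sbm}]
The graph $G(n,d/n)$ is a block model with one label, so we treat both together. Use the labels as marks. Let $G^\Delta$ be obtained from $G$ by deleting every edge that touches a vertex of degree above $\Delta$.

The empirical distribution of balls in a block model converges in probability to that of a multi-type Poisson Galton--Watson tree \cite{Hof}. Truncation is a local operation, so $G^\Delta$ satisfies (A1) with a limit $T^\Delta$. The number of deleted edges, divided by $n$, converges in probability to a constant $\epsilon_\Delta$, and $\epsilon_\Delta\to0$ as $\Delta\to\infty$.

For (A2), suppose a switching turns a possible value $\Gamma$ of $G^\Delta$ into $\Gamma'$. In any $G$ that truncates to $\Gamma$, the four vertices involved have degree at most $\Delta$, so the edges among them are exactly those of $\Gamma$. The same switching therefore applies to $G$. It preserves all degrees and the number of edges between each pair of labels. This gives a probability-preserving bijection between the graphs that truncate to $\Gamma$ and those that truncate to $\Gamma'$.

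Deleting an edge changes $\ip MX$ by at most $2$ for every feasible $X$. By Theorem~\ref{thm:main}, $\SDP(M)/n$ for $G$ is within $2\epsilon_\Delta+o(1)$ of $V(T^\Delta)$ with probability $1-o(1)$. Hence $V(T^\Delta)$ is a Cauchy sequence, and $\SDP(M)/n$ converges in probability to its limit. A local algorithm for $G^\Delta$ can be run on $G$ with one more unit of radius. Taking $\Delta$ large and using \eqref{eq:value} proves Theorem~\ref{thm:er}.

For Theorem~\ref{thm:sbm}, apply Lemma~\ref{lem:side} to $T^\Delta$. The algorithm uses part of each seed to keep each revealed label with probability $t/t_0$. It then runs a nearly optimal local algorithm for $(T^\Delta)_t$. The partially marked graphs satisfy (A1) with this limit, so \eqref{eq:value} applies. The value per vertex is bounded, so averaging over the choice of kept labels does not change its limit.
\end{proof}

\end{document}
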